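# On closed sets with a piecewise smooth projection

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49J52, 49J53, 90C31.

*Key words and phrases.* Metric projection, piecewise smooth mapping, constant rank CQ, prox-regular set, generalized equation, Aubin property.

**Abstract.** The paper characterizes the closed sets $\Gamma\subset\mathbb R^m$ whose metric projection is single-valued and piecewise $C^1$ around a given point of $\Gamma$. This property is usually derived from a system of $C^2$ inequalities with the Constant Rank qualification condition. Here no description of $\Gamma$ is assumed. We prove that the property forces $\Gamma$ to be given locally by one piecewise $C^2$ inequality, and its normals to obey a multiplier rule with finitely many $C^2$ functions. Together with prox-regularity, a finiteness condition on the faces and the independence of a curvature term of the multiplier, this rule is also sufficient. The piecewise $C^\infty$ and piecewise analytic cases are settled as well. For amply parameterized generalized equations over such sets, the Aubin property is characterized by the signs of finitely many determinants.

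## 1 Introduction

In [6], Henrion, Kruger and Outrata computed generalized derivatives of the solution map $S$ to the *generalized equation* (GE)

$$0\in F(x,y)+\widehat N_\Gamma(y). \tag{1}$$

Here $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is continuously differentiable and

$$\Gamma=\{y\in\mathbb R^m\mid q_i(y)\le 0,\ i=1,\dots,s\} \tag{2}$$

is given by $C^2$ functions fulfilling the Mangasarian–Fromovitz and the Constant Rank qualification conditions (MFCQ and CRCQ). Their proof reduces the problem to the metric projection $P_\Gamma$ around a point $\bar y\in\Gamma$. There the theorem of Ralph and Dempe [17] applies, and it makes $P_\Gamma$ piecewise continuously differentiable ($PC^1$). They close by asking how far the approach extends beyond fully amenable sets.

The derivative formulas have since been generalized by other methods [4, 13]. These methods do not give piecewise smoothness, which is the property that turns stability questions into tests on finitely many matrices [22]. For that property, the known sufficient conditions are of rank type: see [10, 14, 17] and, for proximal mappings, the weaker condition in [12]. An obstruction was given in [19]. The converse results we know of concern projections with a single smooth piece. Poly and Raby [16] proved that $P_\Gamma$ is $C^r$ around $\bar y\in\Gamma$ exactly when $\Gamma$ is a $C^{r+1}$ manifold there. See [3, 7] for the exterior of a convex body and [21] for recent work in infinite dimensions.

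The aim of this paper is to determine *all* closed sets whose projection is $PC^1$ around $\bar y\in\Gamma$. The main step (Theorem 6) recovers constraint functions from the projection, with a gain of one derivative: if $P_\Gamma$ is $PC^1$, then the $\ell^1$-distance to $\Gamma$ in almost every basis is $PC^2$, and its pieces generate the normal cones. Theorem 7 then shows that $P_\Gamma$ is $PC^1$ around $\bar y$ if and only if $\Gamma$ is prox-regular at $\bar y$ and, locally,

- the normals to $\Gamma$ obey a multiplier rule with finitely many $C^2$ functions and bounded multipliers;
- the $k$-dimensional faces of $\Gamma$ lie on finitely many $k$-dimensional $C^1$ manifolds through $\bar y$;
- on limits of tangent spaces to faces, the curvature term $\sum\lambda_i\nabla^2q_i$ does not depend on the multiplier.

Thus a conic constraint has a $PC^1$ projection only where it can be rewritten as a piecewise $C^2$ inequality. Moreover, a form of the freedom to use an *arbitrary* multiplier, which is characteristic of the formulas in [6], is necessary. For the sets (2) with a local error bound, the last two conditions are the exact replacement for CRCQ.

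Section 2 collects definitions and the quoted tools. Section 3 contains the characterization and its $C^\infty$ and analytic counterparts. In Section 4 we treat analytic constraints, give examples, and characterize the Aubin property of $S$.

The notation follows [20]. The Euclidean norm is $|\cdot|$, $d_\Gamma$ is the distance to $\Gamma$, and $\Pi_T$ is the orthogonal projector onto a subspace $T$. Manifolds are embedded and without boundary, $T_yX$ is the tangent space to $X$ at $y$, and $C^\omega$ means real analytic.

## 2 Preliminaries

Throughout, $\Gamma\subset\mathbb R^m$ is closed, $\bar y\in\Gamma$ and $P:=P_\Gamma$. The contingent cone and the regular and limiting normal cones are denoted by $T_\Gamma$, $\widehat N_\Gamma$ and $N_\Gamma$. The set $\Gamma$ is *prox-regular* at $\bar y$ if, for some $c$,

$$\langle v,y'-y\rangle\le c\,|v|\,|y'-y|^2\quad\text{for all } y,y'\in\Gamma \text{ near }\bar y \text{ and } v\in N_\Gamma(y).$$

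**Theorem 1** ([15], [20, Exercise 13.38]). *The set $\Gamma$ is prox-regular at $\bar y$ if and only if $P$ is single-valued and continuous around $\bar y$. In that case, around $\bar y$, the map $P$ is Lipschitz, $\nabla(\frac12d_\Gamma^2)=\mathrm{Id}-P$ and $N_\Gamma=\widehat N_\Gamma$. Moreover, for $y\in\Gamma$ near $\bar y$ and $v$ near $0$,*

$$P(y+v)=y\iff v\in N_\Gamma(y). \tag{3}$$

A map $g$ is $PC^r$ *around* $\bar p$ if, on a neighborhood of $\bar p$, it is single-valued and continuous and $g(p)\in\{g_1(p),\dots,g_N(p)\}$, where the *selections* $g_i$ are $C^r$ on that neighborhood. Put

$$O_i:=\operatorname{int}\{p\mid g(p)=g_i(p)\},\qquad A_i:=\operatorname{cl}O_i .$$

The union of the $O_i$ is dense. Hence one may keep only the selections that are *essential* at $\bar p$, i.e., those with $\bar p\in A_i$. The map $g$ is locally Lipschitz, and its directional derivative $g'(p;\cdot)$ is a continuous selection of the linear maps $\nabla g_i(p)$ with $p\in A_i$ [22, Section 4.1]. By density, the finite set

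$$\mathcal Jg(p):=\{\nabla g_i(p)\mid p\in A_i\}$$

consists exactly of the limits of $\nabla g(p_n)$, where $p_n\to p$ and $g$ is $C^1$ around each $p_n$.

We need two cases of Whitney's extension theorem.

**Theorem 2** ([24]). *Let $E\subset\mathbb R^m$ be compact.*

(i) *Let $g:E\to\mathbb R^l$ and $Q:E\to\mathbb R^{l\times m}$ be continuous, with $g(p')-g(p)=Q(p)(p'-p)+o(|p'-p|)$ uniformly on $E$. Then $g$ has a $C^1$ extension to $\mathbb R^m$.*

(ii) *Suppose in addition that $l=m$, that $Q$ is symmetric, and that $f:E\to\mathbb R$ satisfies*

$$f(p')-f(p)=\tfrac12\langle g(p)+g(p'),p'-p\rangle+o(|p'-p|^2) \tag{4}$$

*uniformly on $E$. Then $f$ has a $C^2$ extension to $\mathbb R^m$ whose gradient on $E$ is $g$.*

Next we formalize the multiplier rule. Given $C^2$ functions $q_1,\dots,q_s$ defined near $\bar y$, put

$$I(y):=\{i\mid q_i(y)=0,\ \nabla q_i(y)\in N_\Gamma(y)\},\qquad y\in\Gamma .$$

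We call $q=(q_1,\dots,q_s)$ a *generating system* for $\Gamma$ at $\bar y$ if there is $\kappa$ such that, for $y\in\Gamma$ near $\bar y$, every $v\in N_\Gamma(y)$ can be written as

$$v=\sum_{i\in I(y)}\lambda_i\nabla q_i(y),\qquad \lambda\ge0,\qquad \sum\lambda_i\le\kappa|v|. \tag{5}$$

The $q_i$ need not be nonpositive on $\Gamma$.

**Proposition 3.** *Let $\Gamma$ be given by (2) with $C^2$ functions, and assume the error bound $d_\Gamma\le\kappa\max\{0,q_1,\dots,q_s\}$ near $\bar y$. Then $I(y)$ is the usual active index set, $q$ is a generating system at $\bar y$, and $\Gamma$ is prox-regular at $\bar y$.*

*Proof.* Gradients of active constraints are regular normals, which gives the first claim. A unit vector $v\in\widehat N_\Gamma(y)$ is a regular subgradient of $d_\Gamma$ at $y$ [20, Example 8.53], hence also of $\kappa\max\{0,q_1,\dots,q_s\}$. This gives (5), which passes to limiting normals. Prox-regularity follows from (5) and the estimate $\langle\nabla q_i(y),y'-y\rangle\le c|y'-y|^2$, valid for $i\in I(y)$ and $y'\in\Gamma$ near $\bar y$. □

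The error bound holds under MFCQ, and also under CRCQ [8].

Let $q$ be a generating system and $B\subset\{1,\dots,s\}$. The set

$$M_B:=\{y\mid q_i(y)=0\ (i\in B),\ \text{the }\nabla q_i(y)\ (i\in B)\text{ are linearly independent}\}$$

is a $C^2$ manifold of dimension $m-|B|$. Put

$$\Gamma_k:=\{y\in\Gamma\mid \dim N_\Gamma(y)=m-k\}.$$

The *face* $G_B$ is the interior, relative to $M_B$, of $\{y\in M_B\cap\Gamma_{m-|B|}\mid B\subset I(y)\}$. A pair $(B,T)$ is a *limiting face* at $y$ if $T_{y_n}M_B\to T$ for some points $y_n\in G_B$ with $y_n\to y$.

Call a set *$k$-finite* at $\bar y$ if its points near $\bar y$ lie on finitely many $k$-dimensional $C^1$ manifolds that contain $\bar y$. Such manifolds are closed in a neighborhood of $\bar y$. The two conditions that replace CRCQ are the following.

**(F)** Each face $G_B$ is $(m-|B|)$-finite at $\bar y$.

**(M)** For all $y\in\Gamma$ near $\bar y$, all limiting faces $(B,T)$ at $y$ and all $\mu\in\mathbb R^B$,

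$$\sum_{i\in B}\mu_i\nabla q_i(y)=0\quad\Longrightarrow\quad \Pi_T\Big(\sum_{i\in B}\mu_i\nabla^2q_i(y)\Big)\Pi_T=0 .$$

For the set (2) under CRCQ, both are immediate: if $G_B$ accumulates at $\bar y$, then $\bar y\in M_B$.

Condition (F) implies that each $y$ near $\bar y$ has finitely many limiting faces. Indeed, the points of $G_B$ around which $G_B$ lies in a single covering manifold $X$ are dense in $G_B$ near $\bar y$. So every limiting space $T$ is one of the spaces $T_yX$.

Finally, for $\lambda\in\mathbb R^B$ put

$$H(y,\lambda):=\sum_{i\in B}\lambda_i\nabla^2q_i(y),\qquad \Lambda_B(y,\lambda):=y+\sum_{i\in B}\lambda_i\nabla q_i(y).$$

Let $y\in M_B$, $T=T_yM_B$ and $\|H(y,\lambda)\|\le\frac12$. The derivative of $\Lambda_B:M_B\times\mathbb R^B\to\mathbb R^m$ sends $(u,\mu)$ to $h=u+Hu+\sum\mu_i\nabla q_i(y)$, and then $\Pi_Th=(\mathrm{Id}+\Pi_TH\Pi_T)u$. Hence $\Lambda_B$ is a local $C^1$ diffeomorphism at $(y,\lambda)$. The $y$-component of its inverse has the Jacobian

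$$Q(y,T,\lambda):=\big(\mathrm{Id}+\Pi_TH(y,\lambda)\Pi_T\big)^{-1}\Pi_T . \tag{6}$$

## 3 Main results

The first lemma integrates a $PC^1$ gradient. One cannot simply integrate the selections. They need not be gradients, and a set $O_i$ may have infinitely many components, each with its own constant of integration.

**Lemma 4.** *If $f$ is $C^1$ and $g=\nabla f$ is $PC^1$ around $\bar p$, then $f$ is $PC^2$ around $\bar p$.*

*Proof.* Let $U$ be a small open ball around $\bar p$. Partition each $O_i\cap U$ according to the signs of all components of all differences $g_j-g_l$. The closures of these finitely many parts cover $U$. Let $E$ be one of the closures. On $E$ we have $g=g_i$ and $\nabla g_i$ is symmetric. Moreover, each component of each $g_j-g_l$ is either nonnegative throughout $E$ or nonpositive throughout $E$. By Theorem 2 it suffices to prove (4) on $E$.

Take $p_n\ne p_n'$ in $E$, both converging to $p$. Put $t_n=|p_n'-p_n|$ and $u_n=(p_n'-p_n)/t_n$. For $\theta\in[0,1]$ define

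$$\gamma^n(\theta):=\frac{g(p_n+\theta t_nu_n)-g(p_n)}{t_n},\qquad \gamma^n_j(\theta):=\frac{g_j(p_n+\theta t_nu_n)-g(p_n)}{t_n}.$$

The $\gamma^n$ are equi-Lipschitz, and $\gamma_j^n(\theta)=\gamma_j^n(0)+\theta\nabla g_j(p)u_n+o(1)$ uniformly in $\theta$. Along a subsequence, $\gamma^n\to\gamma$ uniformly, and each $\gamma_j^n$ either tends uniformly to infinity in norm or converges uniformly to an affine map $\gamma_j$. So $\gamma$ is a continuous selection of these affine maps.

A component of $\gamma_j-\gamma_l$ is affine and does not take opposite signs at $0$ and $1$. If it vanishes somewhere in $(0,1)$, it therefore vanishes identically. Thus two different maps $\gamma_j$ never meet on $(0,1)$. By connectedness, $\gamma$ is one of them. The trapezoidal rule is exact for affine maps, so

$$\frac{f(p_n')-f(p_n)-\frac12\langle g(p_n)+g(p_n'),p_n'-p_n\rangle}{t_n^2}=\Big\langle\int_0^1\gamma^n\,d\theta-\frac{\gamma^n(0)+\gamma^n(1)}2,\ u_n\Big\rangle\to0 .$$

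Every pair of sequences has such a subsequence and $E$ is compact. Hence (4) holds uniformly. □

The second lemma uses scaling along normal rays, as does [6, Lemma 5]. Here the scaling is combined with the finiteness of $\mathcal JP(\bar y)$.

**Lemma 5.** *Let $P$ be $PC^r$ around $\bar y$, $r\ge1$, with essential selections $P_i$. Then each $D_i:=\nabla P_i(\bar y)$ is an orthogonal projector, and near $\bar y$ the set*

$$X_i:=\{y\mid(\mathrm{Id}-D_i)(y-P_i(y))=0\}$$

*is a $C^r$ manifold through $\bar y$ of dimension $\operatorname{rank}D_i$. For $p$ and $y$ close to $\bar y$ the following hold.*

(i) *If $p\in A_i$, then $\nabla P_i(p)(p-P(p))=0$, and $P(p)\in X_j$ for some $j$ with $D_j=D_i$.*

(ii) *If $p\in O_i$, then $\operatorname{rank}\nabla P(p)=\operatorname{rank}D_i$.*

(iii) *If $y\in\Gamma_k$, then $y\in X_i$ for some $i$ with $\operatorname{rank}D_i=k$.*

*Proof.* Take $\eta\in(0,1)$ such that different matrices $D_j$ are more than $2\eta$ apart. Choose a ball around $\bar y$ that is covered by the $A_j$ and on which $\|\nabla P_j-D_j\|\le\eta$ for all $j$. Let $p\in O_i$ lie in the concentric ball of half the radius. Then the segment from $p$ to $y=P(p)$ lies in the larger ball.

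The matrix $Q=\nabla P(p)$ is symmetric by Theorem 1. It is positive semidefinite because $P$ is monotone. Since $P$ is constant on the segment, $Q(p-y)=0$.

For $t\in(0,1]$ the map $R_t=(1-t)P+t\,\mathrm{Id}$ is a local $C^1$ diffeomorphism at $p$, and $P\circ R_t=P$. Hence $P$ is $C^1$ around $R_t(p)$, with Jacobian

$$Q_t=Q\big((1-t)Q+t\,\mathrm{Id}\big)^{-1}.$$

Thus, for each $t$, there is $j$ with $R_t(p)\in A_j$ and $\|Q_t-D_j\|\le\eta$. The curve $t\mapsto Q_t$ is continuous and $\|Q_1-D_i\|\le\eta$, so always $D_j=D_i$. As $t\downarrow0$, $Q_t$ tends to the orthogonal projector $\Pi$ onto the range of $Q$. Consequently

$$\|\Pi-D_i\|\le\eta,\qquad y\in A_j\ \text{ for some } j \text{ with } D_j=D_i .$$

Since $\eta$ can be arbitrarily small and $\bar y\in\operatorname{cl}O_i$, the matrix $D_i$ is an orthogonal projector. The map defining $X_i$ takes values in $\ker D_i$ and has the derivative $\mathrm{Id}-D_i$ at $\bar y$. So $X_i$ is a manifold as claimed.

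Orthogonal projectors at distance less than $1$ have equal rank, which proves (ii). From $y\in A_j\cap\Gamma$ we get $P_j(y)=y$, so $y\in X_j$. This proves (i) on $O_i$, and on $A_i$ by continuity.

For (iii), note that $\Gamma$ is regular at $y$. Hence $(\Gamma-y)/t$ converges to the convex cone $T_\Gamma(y)$ as $t\downarrow0$, and $P'(y;\cdot)$ is the projection onto this cone. Put $L=N_\Gamma(y)^\perp$. On the set $N_\Gamma(y)+L$, which has interior points, $P'(y;\cdot)$ equals $\Pi_L$. Finitely many proper subspaces cannot cover an open set, so $\nabla P_i(y)=\Pi_L$ for some $i$ with $y\in A_i$. Then $\operatorname{rank}D_i=\dim L=k$ and $y\in X_i$. □

We can now recover a description of $\Gamma$ from its projection.

**Theorem 6.** *Let $\Gamma\subset\mathbb R^m$ be closed, and let $P_\Gamma$ be $PC^1$ around $\bar y\in\Gamma$. Then $\Gamma$ is prox-regular at $\bar y$, and the following hold.*

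(i) *Each $\Gamma_k$ is $k$-finite at $\bar y$.*

(ii) *For almost every basis $e_1,\dots,e_m$ of $\mathbb R^m$, the $\ell^1$-distance*

$$\varphi(\xi):=\min\Big\{\sum|z_j|\ \Big|\ \xi-\sum z_je_j\in\Gamma\Big\}$$

*is $PC^2$ around $\bar y$. Thus $\Gamma=\{\varphi\le0\}$ is locally given by a $PC^2$ inequality with an error bound.*

(iii) *$\Gamma$ has a generating system at $\bar y$. The boundary of $\Gamma$ near $\bar y$ lies on finitely many $C^2$ hypersurfaces through $\bar y$.*

*Proof.* Prox-regularity follows from Theorem 1, and (i) from Lemma 5(iii).

By Lemma 4, $f=\frac12d_\Gamma^2$ is $PC^2$. Let $f_i$ be its essential selections. We apply Lemma 5 to the selections $P_i=\mathrm{Id}-\nabla f_i$ of $P$. For every $p$ near $\bar y$ there is $i$ with

$$p\in A_i,\qquad f_i(p)=\tfrac12|p-P(p)|^2 . \tag{7}$$

Put $l_i=\dim\ker D_i$.

*Step 1: the basis.* We require, for each $i$, that

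- (a) any $l_i$ of the forms $\langle e_j,\cdot\rangle$ are linearly independent on $\ker D_i$;
- (b) no $w\in\ker D_i$ satisfies $|\langle e_j,w\rangle|=1$ for $l_i+1$ indices $j$.

Choose the $e_j$ one after another. By (a), any $l_i$ earlier vectors and any choice of signs determine a single $w$ to be considered in (b). So each new vector has to avoid only finitely many proper affine subspaces, and almost every basis qualifies.

The polytope $W=\{w\mid |\langle e_j,w\rangle|\le1\text{ for all }j\}$ is compact. By (b), there is $\eta>0$ such that, for all $i$,

$$w\in W,\ |D_iw|\le\eta\quad\Longrightarrow\quad|\langle e_j,w\rangle|=1\ \text{ for at most } l_i\text{ indices }j. \tag{8}$$

*Step 2: the functions.* Let $l_i\ge1$ and $J\subset\{1,\dots,m\}$ with $|J|=l_i$. Put $E_J=\operatorname{span}\{e_j\mid j\in J\}$, and define on $\mathbb R^m\times E_J$, near $(\bar y,0)$,

$$\Theta(p,z):=\big(P_i(p)+z,\ (\langle e_j,\nabla f_i(p)\rangle)_{j\in J}\big).$$

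Suppose that $(h,z)$ is in the kernel of $\nabla\Theta(\bar y,0)$. The second component and (a) give $(\mathrm{Id}-D_i)h=0$. The first then gives $z=-h\in E_J\cap(\ker D_i)^\perp$, and this space is trivial by (a). So $\Theta$ is a $C^1$ diffeomorphism between two neighborhoods of $(\bar y,0)$.

Fix a small $\rho>0$ and then a small closed ball $U$ around $\bar y$. For $\sigma\in\{-1,1\}^J$ and $\xi\in U$ put $(p,z)=\Theta^{-1}(\xi,\rho\sigma)$ and $v=\nabla f_i(p)$. With $a=(i,J,\sigma)$, define the partial Legendre transform

$$q_a(\xi):=\rho^{-1}\big(f_i(p)-\tfrac12|v|^2+\langle v,z\rangle\big). \tag{9}$$

Here $p,z,v$ are $C^1$ functions of $\xi$, and $\xi=p-v+z$. The numbers $\langle e_j,v\rangle$, $j\in J$, are constant, so $\langle dv,z\rangle=0$. Therefore

$$\rho\,dq_a=\langle v,dp-dv+dz\rangle=\langle v,d\xi\rangle .$$

Thus $\nabla q_a=v/\rho$ is $C^1$ and nowhere zero. In particular, $q_a$ is $C^2$.

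*Step 3: proof of (ii).* Let $\xi\in U\setminus\Gamma$, and let $y\in\Gamma$ be an $\ell^1$-nearest point. Write $z=\xi-y=\sum z_je_j$ and $J=\{j\mid z_j\ne0\}$. The optimality condition provides

$$w\in N_\Gamma(y)\cap W\quad\text{with}\quad\langle e_j,w\rangle=\sigma_j:=\operatorname{sign}z_j\quad(j\in J).$$

Put $p=y+\rho w$. If $\rho$ and $U$ are small, then $(p,z)$ is as close to $(\bar y,0)$ as we wish, uniformly in $\xi$. In particular, $P(p)=y$ by (3). Choose $i$ as in (7).

By Lemma 5(i), $\nabla P_i(p)w=0$. Hence $|D_iw|\le\eta$, and (8) gives $|J|\le l_i$. By the same lemma, $\xi\in X_j+E_J$ for a manifold $X_j$ of dimension $m-l_i$. If $|J|<l_i$, this sum is a Lebesgue null set. There are finitely many such sums, so $|J|=l_i$ for almost all $\xi\in U\setminus\Gamma$.

For these $\xi$ we have $\Theta(p,z)=(\xi,\rho\sigma)$. With $a=(i,J,\sigma)$, relations (7) and (9) give

$$q_a(\xi)=\langle w,z\rangle=\varphi(\xi),\qquad\nabla q_a(\xi)=w .$$

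Let $C_a$ be the set of $\xi\in U$ such that $q_a(\xi)=\varphi(\xi)$ and $\nabla q_a(\xi)\in N_\Gamma(y)$ for some $\ell^1$-nearest point $y$. The sets $C_a$ are closed. Together with $\Gamma$ they cover almost all of $U$, hence all of $U$. So $\varphi$ is a continuous selection of $0$ and the $q_a$.

*Step 4: proof of (iii).* If $y\in\Gamma\cap C_a$, then $a\in I(y)$. Every boundary point of $\Gamma$ in $\operatorname{int}U$ belongs to some $C_a$, and so to the hypersurface $\{q_a=0\}$. Those hypersurfaces that miss $\bar y$ can be dropped near $\bar y$.

Let $y\in\Gamma\cap\operatorname{int}U$, $w\in N_\Gamma(y)\cap W$ and $h\in\mathbb R^m$. An $\ell^1$-nearest point $y'$ of $y+th$ satisfies $|y'-y|=O(t)$. By prox-regularity,

$$\varphi(y+th)\ge\langle w,y+th-y'\rangle\ge t\langle w,h\rangle-O(t^2).$$

Along some sequence $t\downarrow0$, the points $y+th$ stay in $\Gamma$ or in one set $C_a$. In the first case $\langle w,h\rangle\le0$. In the second case $a\in I(y)$ and $\langle w,h\rangle\le\langle\nabla q_a(y),h\rangle$. Since $h$ is arbitrary, separation gives

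$$w\in\operatorname{conv}\big(\{0\}\cup\{\nabla q_a(y)\mid a\in I(y)\}\big).$$

As $W$ contains a ball around the origin, (5) follows. □

**Theorem 7.** *For a closed set $\Gamma\subset\mathbb R^m$ and $\bar y\in\Gamma$, the following are equivalent.*

(a) *$P_\Gamma$ is $PC^1$ around $\bar y$.*

(b) *At $\bar y$, the set $\Gamma$ is prox-regular and has a generating system satisfying (F) and (M).*

(c) *At $\bar y$, the set $\Gamma$ is prox-regular and has a generating system, and every generating system satisfies (F) and (M).*

*In particular, for the set (2) under the assumptions of Proposition 3, $P_\Gamma$ is $PC^1$ around $\bar y$ if and only if the constraint functions satisfy (F) and (M).*

*Proof.* The implication (c)⇒(b) is trivial.

(a)⇒(c). Theorem 6 gives prox-regularity and a generating system. It also gives (F) for every generating system, because $G_B\subset\Gamma_{m-|B|}$.

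To prove (M), let $(B,T)$ be a limiting face at $y$, realized by $y_n\in G_B$, and let $\sum_B\mu_i\nabla q_i(y)=0$. Fix a small $\lambda\in\mathbb R^B$ with positive entries, and put $\lambda^t=\lambda+t\mu$ for $t$ near $0$. By (3) and the definition of $G_B$, we have $P(\Lambda_B(y',\lambda'))=y'$ for all $(y',\lambda')\in M_B\times\mathbb R^B$ near $(y_n,\lambda^t)$. So $P$ is $C^1$ around $\Lambda_B(y_n,\lambda^t)$, with Jacobian given by (6).

These points converge to $p=\Lambda_B(y,\lambda)$, which does not depend on $t$. Hence all the matrices $Q(y,T,\lambda^t)$ belong to the finite set $\mathcal JP(p)$. Now $Q(y,T,\lambda^t)$ determines $\Pi_TH(y,\lambda^t)\Pi_T$, which is affine in $t$. Therefore $\Pi_TH(y,\mu)\Pi_T=0$.

(b)⇒(a). Let $U$ be a small open ball around $\bar y$. For $p\in U$ write $y=P(p)$ and $v=p-y$. Let $Z_B$ be the set of $p\in U$ such that $y\in M_B$, $B\subset I(y)$, and (5) holds with a multiplier $\lambda$ supported in $B$. Minimizing $\sum\lambda_i$ in (5) and taking a basic optimal solution shows that the sets $Z_B$ cover $U$. Each $Z_B$ is the intersection of an open and a closed set. Hence their interiors have a dense union.

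On $\operatorname{int}Z_B$ the multiplier $\lambda(p)$ is unique, continuous and small. The map $p\mapsto(P(p),\lambda(p))$ is a continuous right inverse of $\Lambda_B$, so it coincides locally with the local inverse. Thus $P$ is a $C^1$ submersion of $\operatorname{int}Z_B$ into $M_B$, with Jacobian (6). Near $p$, its fiber has dimension $|B|$ and contains $y+N_\Gamma(y)$. So $\dim N_\Gamma(y)=|B|$. Submersions are open, and it follows that $P(\operatorname{int}Z_B)\subset G_B$.

For each manifold $X$ in the covering of $G_B$ given by (F), put

$$O=\operatorname{int}\big(Z_B\cap P^{-1}(X)\big).$$

The closures of these finitely many sets cover $U$. It remains to extend $P$ from each $\operatorname{cl}O$ to a $C^1$ map.

The space $T(p):=T_{P(p)}X$ depends continuously on $p\in\operatorname{cl}O$. For $p\in O$ it equals $T_{P(p)}M_B$, because $P(O)$ is open in $M_B$ and contained in $X$. Let $p_n\in O$ converge to $p$. Then $(B,T(p))$ is a limiting face at $y$, and every cluster point $\lambda$ of $\lambda(p_n)$ satisfies $\sum\lambda_i\nabla q_i(y)=v$. By (M), the matrix $Q(y,T(p),\lambda)$ is the same for all such $\lambda$. Hence $\nabla P$ extends continuously from $O$ to $\operatorname{cl}O$.

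Now take $p,p'\in O$. Put $y'=P(p')$, $\lambda'=\lambda(p')$ and $\Pi=\Pi_{T(p)}$. Since $\Pi\nabla q_i(y)=0$ for $i\in B$,

$$\Pi(p'-p)=\Pi(y'-y)+\Pi\sum_{i\in B}\lambda_i'\big(\nabla q_i(y')-\nabla q_i(y)\big).$$

Since $X$ is $C^1$, we have $y'-y=\Pi(y'-y)+o(|y'-y|)$ uniformly. As $P$ is Lipschitz, we obtain

$$y'-y=Q(y,T(p),\lambda')(p'-p)+o(|p'-p|)=\nabla P(p')(p'-p)+o(|p'-p|).$$

This estimate is uniform on $O$, so it persists on $\operatorname{cl}O$ with the extended Jacobian. Theorem 2(i) provides the required extension.

The last assertion follows from Proposition 3. □

**Remark 1.** By Theorem 6(i), condition (F) in Theorem 7 may be replaced by the intrinsic requirement that each $\Gamma_k$ be $k$-finite at $\bar y$.

For infinitely differentiable pieces the answer is simpler.

**Theorem 8.** *Let $\Gamma$ be closed, $\bar y\in\Gamma$ and $r\in\{\infty,\omega\}$. Then $P_\Gamma$ is $PC^r$ around $\bar y$ if and only if $\Gamma$ is prox-regular at $\bar y$ and there are finitely many $C^r$ manifolds $X_j$ through $\bar y$ with the following property: for each $y\in\Gamma$ near $\bar y$ and each $v\in N_\Gamma(y)$, there is $j$ with $y\in X_j$ and $v\perp T_yX_j$.*

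*Proof.* Suppose that $\Gamma$ is prox-regular and that such manifolds exist. Applying (3) to $\Gamma$ and to the $X_j$ shows that $P$ is a continuous selection of the projections $P_{X_j}$. These are $C^r$ around $\bar y$.

Conversely, take the manifolds from Lemma 5. The open sets $\operatorname{int}(O_i\cap P^{-1}(X_j))$ with $D_j=D_i$ have a dense union near $\bar y$. On such a set, the range of $\nabla P(p)$ is contained in $T_{P(p)}X_j$, and equality holds by Lemma 5(ii). The symmetric matrix $\nabla P(p)$ annihilates $p-P(p)$, so $p-P(p)\perp T_{P(p)}X_j$. By continuity, every $p$ near $\bar y$ has this property for some $j$ with $P(p)\in X_j$. Now use (3) and the fact that $N_\Gamma(y)$ is a cone. □

## 4 Applications

For analytic constraints, condition (F) reduces to counting limits of tangent spaces.

**Theorem 9.** *Let $\Gamma$ be given by (2) with real analytic functions satisfying the error bound of Proposition 3.*

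(i) *$P_\Gamma$ is $PC^1$ around $\bar y$ if and only if (M) holds and each $y\in\Gamma$ near $\bar y$ has finitely many limiting faces.*

(ii) *If $m\le3$ and MFCQ holds at $\bar y$, then $P_\Gamma$ is $PC^1$ around $\bar y$.*

*Proof.* (i) By Theorem 7 and Section 2, we need only show that the finiteness condition implies (F). Put $k=m-|B|$. The part of $G_B$ in a small open ball around $\bar y$ is bounded and subanalytic. By [11], it is a finite union of manifolds $E$, in each of which any two points $y,y'$ can be joined by a curve of length at most $C|y'-y|$. The $k$-dimensional pieces are open in $G_B$ and their union is dense. So it suffices to cover $\operatorname{cl}E$ for one such piece with $\bar y\in\operatorname{cl}E$.

Two sequences in $E$ converging to the same point $y$ are joined by curves that shrink to $y$. Their tangent spaces cannot have different limits, since the curves would then produce infinitely many limits. Hence $T_yE$ extends to a continuous field $T(y)$ on $\operatorname{cl}E$ near $\bar y$.

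Integration along the curves shows that $y'-y$ is within $o(|y'-y|)$ of $T(y)$, uniformly for $y,y'\in\operatorname{cl}E$ near $\bar y$. Thus $\operatorname{cl}E$ is locally the graph of a map that is defined on a compact subset of $T(\bar y)$ and satisfies the hypothesis of Theorem 2(i). The graph of its extension is the required manifold.

(ii) If $|B|\le1$, MFCQ keeps the gradients independent in the limit. If $|B|=m$, then $T=\{0\}$. In both cases the conditions in (i) hold.

In the remaining case $G_B$ is a subanalytic curve. It has finitely many half-branches at any point $y$. Along each of them, the tangents and the secants through $y$ have a common limit $T$. If $\mu\neq 0$ is as in (M), then $\sum\mu_iq_i$ vanishes on the half-branch and has zero gradient at $y$. By Taylor's formula its Hessian vanishes on $T$. □

For polynomial constraints, the conditions in (i) are first-order statements over the reals. With rational data they can therefore be decided by quantifier elimination.

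In the following examples $\bar y=0$.

**Example 1.** Let $\Gamma=\{y\in\mathbb R^3\mid y_3\ge0,\ y_3\ge y_2^2-y_1^3\}$. By Theorem 9(ii), $P$ is $PC^1$. The set $\Gamma_1$ is the cusp $\{y_3=0,\ y_2^2=y_1^3\}$ without its tip. It does not lie on finitely many $C^2$ curves through $0$. So the manifolds in Theorem 6(i) cannot in general be taken $C^2$, and no $C^2$ description (2) of this set satisfies CRCQ at $0$. By Lemma 5(iii), $P$ is not $PC^2$. △

**Example 2.** Neither of (F) and (M) implies the other, even under MFCQ. The set

$$\{y\in\mathbb R^2\mid y_2\ge0,\ y_2\ge e^{-1/y_1^2}\sin(1/y_1)\}$$

satisfies (M), because $T=\{0\}$ whenever $|B|=2$. It violates (F), because its vertices accumulate at $0$.

Next, consider in $\mathbb R^4$ the constraints

$$q_1=-y_4,\qquad q_2=y_1y_3-y_2^2-y_4,\qquad q_{3,4}=\pm y_2-y_1^2-y_4 .$$

The only set $B$ with $|B|\le2$ and dependent gradients at $0$ is $\{1,2\}$. Its face is

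$$G_{\{1,2\}}=\{y\mid |y_2|<y_1^2,\ y_3=y_2^2/y_1,\ y_4=0\}.$$

The only point of its closure outside $M_{\{1,2\}}$ is the origin. There its tangent planes converge to the $(y_1,y_2)$-plane $T$. The faces with $|B|\ge3$ are semialgebraic of dimension at most one. So (F) holds, by the proof of Theorem 9. But $\nabla(q_2-q_1)(0)=0$, while $\nabla^2(q_2-q_1)$ does not vanish on $T$. Hence (M) fails.

In both cases $P$ is not $PC^1$. Thus analyticity and the bound $m\le3$ are both needed in Theorem 9(ii). △

**Example 3.** The set $\Gamma=\{y\in\mathbb R^2\mid y_2\ge(\max\{0,y_1\})^2\}$ has the generating system $(-y_2,\ y_1^2-y_2)$, which satisfies (F) and (M). So $P$ is $PC^1$. Yet $\Gamma$ is not fully amenable at $0$. Otherwise $(\max\{0,y_1\})^2$ would locally be the maximum of finitely many $C^2$ functions vanishing to first order at $0$. These functions are nonpositive for $y_1<0$, so their second derivatives at $0$ are nonpositive. Their maximum then cannot equal $y_1^2$ for small $y_1>0$. △

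We return to the GE (1). Its solution map $S$ has the *Aubin property* at $(\bar x,\bar y)$ if there are $c$ and a neighborhood $V$ of $\bar y$ such that $d_{S(x')}(y)\le c|x'-x|$ for all $x,x'$ near $\bar x$ and $y\in S(x)\cap V$. For $\lambda\in\mathbb R^B$ put

$$\mathcal L(x,y,\lambda):=F(x,y)+\sum_{i\in B}\lambda_i\nabla q_i(y).$$

Determinant conditions of the following kind go back to [18] for polyhedra and to [14] under CRCQ. A coderivative approach under other assumptions is developed in [5]. The argument below uses standard facts about $PC^1$ maps, and Theorem 7 supplies the list of matrices.

**Theorem 10.** *Let $\Gamma$ satisfy the conditions of Theorem 7 at $\bar y$, and let $q$ be a generating system. Let $\bar y\in S(\bar x)$, and let $\nabla_xF(\bar x,\bar y)$ be surjective. For each limiting face $(B,T)$ at $\bar y$ that admits $\lambda\in\mathbb R^B_+$ with $\mathcal L(\bar x,\bar y,\lambda)=0$, take an arbitrary such $\lambda$ and put*

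$$\delta(B,T):=\det\big(\Pi_T\nabla_y\mathcal L(\bar x,\bar y,\lambda)|_T\big),$$

*with $\delta(B,\{0\}):=1$. Then $S$ has the Aubin property at $(\bar x,\bar y)$ if and only if these finitely many numbers are all positive or all negative. Moreover, a single-valued Lipschitz localization of $S$ at $(\bar x,\bar y)$, if one exists, is $PC^1$ around $\bar x$.*

*Proof.* By (F) there are finitely many pairs $(B,T)$. By (M) the choice of $\lambda$ does not matter. Take a small $\tau>0$, and put

$$\bar p=\bar y-\tau F(\bar x,\bar y),\qquad\Phi(p)=\tau F(\bar x,P(p))+p-P(p).$$

The set $\mathcal JP(\bar p)$ consists exactly of the matrices $Q=Q(\bar y,T,\tau\lambda)$ for the pairs above. Indeed, each of them is a limit of Jacobians as in the proof of (a)⇒(c), with $\tau\lambda$ approximated by positive multipliers. There are no other limits, because the sets $O$ in the proof of (b)⇒(a) have a dense union.

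The corresponding selection of $\Phi$ has the Jacobian $\tau\nabla_yF\,Q+\mathrm{Id}-Q$ at $\bar p$. With respect to $T\oplus T^\perp$ this matrix is block triangular, with diagonal blocks $\tau(\Pi_T\nabla_y\mathcal L|_T)\,Q|_T$ and $\mathrm{Id}$. Since $Q|_T$ is positive definite, its determinant has the sign of $\delta(B,T)$.

As $\nabla_xF(\bar x,\bar y)$ is surjective, $S$ has the Aubin property if and only if $\Psi=\tau F(\bar x,\cdot)+N_\Gamma$ is metrically regular at $\bar y$ for $0$ [2, Section 3F]. By (3), the map $(z,p)\mapsto(z,P(p))$ locally carries the graph of $\Phi^{-1}$ onto that of $\Psi^{-1}$. It has the Lipschitz inverse $(z,y)\mapsto(z,\,y+z-\tau F(\bar x,y))$. So the Aubin property is equivalent to metric regularity of $\Phi$ at $\bar p$.

Suppose that the determinants have the same nonzero sign. For $p$ near $\bar p$, the piecewise linear map $\Phi'(p;\cdot)$ is then coherently oriented, hence surjective [22, Section 2.3]. The inverses of its pieces are uniformly bounded. The derivative criterion [2, Section 4B] yields metric regularity.

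Conversely, let $\Phi$ be metrically regular. Its Jacobians near $\bar p$ then have uniformly bounded inverses, so all the selections above are local diffeomorphisms at $\bar p$. Thus $\Phi$ is open and finite-to-one on a ball around $\bar p$. A continuous open map with discrete fibers from a domain of $\mathbb R^m$ into $\mathbb R^m$ is either sense-preserving or sense-reversing [23]. Hence the signs agree.

Finally, let $\sigma$ be a single-valued Lipschitz localization of $S$. The Aubin property holds, so the determinants are nonzero. The continuous function $p(x)=\sigma(x)-\tau F(x,\sigma(x))$ solves one of the equations

$$\tau F(x,P_i(p))+p-P_i(p)=0,$$

with $P_i$ essential at $\bar p$. By the implicit function theorem, $p$ is $PC^1$. So is $\sigma=P\circ p$. □

**Example 4.** Let $q_i=y_i^2-y_3$ for $i=1,2$, and

$$F(x,y)=\big(-\tfrac32y_1,\,-\tfrac32y_2,\,1\big)-x,\qquad\bar x=\bar y=0\in\mathbb R^3 .$$

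CRCQ fails, but Theorem 9(ii) applies. The multipliers satisfy $\lambda_1+\lambda_2=1$, and $\nabla_y\mathcal L=\operatorname{diag}(2\lambda_1-\frac32,\,2\lambda_2-\frac32,\,0)$.

For $B=\{1\}$ and $B=\{2\}$ we have $T=\{y_3=0\}$ and $\delta=-\frac34$. For $B=\{1,2\}$ we have $T=\mathbb R(1,\pm1,0)$ and $\delta=-\frac12$. So $S$ has the Aubin property. Nevertheless, $S(\varepsilon,0,0)$ contains the three points $(2\varepsilon,0,4\varepsilon^2)$ and $(-\varepsilon,\pm\varepsilon,\varepsilon^2)$.

Over polyhedra, the Aubin property under such perturbations implies local single-valuedness [1]. This implication therefore fails for two convex quadratic constraints with a $PC^1$ projection. A related example with a piecewise quadratic objective can be found in [9]. △

## 5 Conclusion

The theorem of Ralph and Dempe derives a piecewise smooth projection from $C^2$ constraints. Theorems 6 and 7 reverse this direction for arbitrary closed sets, and they identify (F) and (M) as the two consequences of CRCQ that are actually needed.

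Two limitations should be noted. First, the neighborhood must contain the point $\bar y$ of $\Gamma$, as it does in [6]. The projection onto $\{y\mid y_2\ge|y_1|^{3/2}\}$ is $C^1$ outside the set, although the boundary does not lie on finitely many $C^2$ curves through the origin. Second, for $2\le r<\infty$ the proof of Theorem 8 shows only that $C^r$ manifolds are necessary for a $PC^r$ projection and that $C^{r+1}$ manifolds are sufficient. We have no exact condition for these orders.
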